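# A Short Proof of Moment Matching by Kernel-Based Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short proof of the convergence theorems for kernel-based moment matching of Moreschini, Scandella, Astolfi, and Parisini. One application of the Cauchy–Schwarz inequality to the normal equation yields a pathwise error bound. Matching in expectation and matching almost surely both follow from it, with the original constants and with only two moments of the noise. The theorems cannot be proved exactly as printed: they rest on a sampling estimate that is treated as always valid, and we give a counterexample to both the estimate and the conclusions. We assume a weaker inequality in its place. A corrected form of the finite-sample bound follows from the same normal equation.**

***Index Terms*— Model reduction, moment matching, data-driven methods, kernel methods, Tikhonov regularization**

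## I. Introduction

REDUCED-ORDER models must often be built from measurements alone. In moment matching, the object to be learned is the *moment*, the function that maps the state of a signal generator to the steady-state output of the driven system. An estimate of it suffers from noise, from the output transient, and from the bias due to regularization. A convergence proof has to control all three.

**Main Objective:** We seek a short, self-contained proof of the main theorem of [1], on matching in expectation [1, Th 2], and of its almost sure and finite-sample companions [1, Th 3 and 4].

**State of the Art:** Moments of nonlinear systems were introduced in [2] and estimated by least squares in [3]. Regularized estimation in a Reproducing Kernel Hilbert Space (RKHS) was proposed in [4] and analyzed in [1]. That analysis compares two values of the cost, in the manner of [5]. It needs a separate bound on the RKHS norm of the estimator and a summable transient. For almost sure convergence it also needs a Bernstein inequality in Hilbert space. We know of no other proof of these results.

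For related regression problems, the usual alternative is to solve the normal equation and estimate the resulting resolvents and traces, see [6] and the elementary treatment of independent samples in [7]. Closest to our argument is the theory of smoothing splines, which combines an energy norm with a sampling inequality [8]–[10]. We borrow both devices. We also use the dyadic decomposition of Rademacher and Menshov [11], [12] and, for the finite-sample bound only, the hyperbolic cosine argument of Pinelis and Sakhanenko [13], [14]. These arguments are given in full.

**Contributions:** The simplification comes from measuring the transient in the sample norm, and the noise together with the bias in the RKHS norm. A single inequality then bounds the error, with no estimate of the norm of the estimator and no operator inversion. We obtain the following.

- *Matching in expectation.* The conclusions of [1, Th 2] follow from an explicit finite-sample bound. The transient need only tend to zero.
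- *Matching almost surely.* The conclusions of [1, Th 3] hold for uncorrelated noise of bounded variance, and for a wider range of regularization parameters.
- *Matching with a probabilistic bound.* We prove [1, Th 4] with three corrections and show that none can be omitted.

One qualification is essential. The proofs of [1, Th 2 and 3] use the sampling estimate [1, (26)] as a general fact. Proposition 1 shows that this estimate and both theorems are false without a hypothesis on the samples. Our Assumption 4 supplies one, and it is weaker than what those proofs use.

**Organization:** Section II fixes the notation. Section III defines the estimator and compares our hypotheses with those of [1]. Section IV states and proves the theorems, Section V gives examples and counterexamples, and Section VI concludes.

## II. Preliminaries

### A. Main Notations

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_{\mathcal H}$ for the norm of a Hilbert space $\mathcal H$, and $A^*$ for the adjoint of $A$. Let $Y:=\mathbb R^{d_{\mathrm y}}$, and equip $Y^n$ with $\langle a,b\rangle_{Y^n}:=n^{-1}\sum_{i=1}^n a_i^\top b_i$. The space $\mathcal L_2$ consists of the $Y$-valued functions on a compact set $\Omega$ that are square-integrable for a finite Borel measure $\nu$. In [1], $\nu$ is the Lebesgue measure.

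### B. Vector-Valued RKHS

Let $\mathcal H$ be an RKHS of Borel functions from $\mathbb R^{d_{\mathrm q}}$ to $Y$, with matrix-valued kernel $k$ [15]. For $y\in Y$, set $k_ay:=k(\cdot,a)y\in\mathcal H$. The reproducing property reads

$$\langle v,k_ay\rangle_{\mathcal H}=y^\top v(a),\qquad \langle k_ay,k_by'\rangle_{\mathcal H}=y^\top k(a,b)y'. \tag{1}$$

### C. The Notion of Moment

A system $\sigma x=f(x,u)$, $y=h(x,u)$ is driven by a generator $\sigma\omega=s(\omega)$, $u=\ell(\omega)$, whose state stays in a compact neighborhood $\Omega$ of the origin. Here $\sigma$ is the time derivative or the forward shift.

If the system is locally exponentially stable and the generator is neutrally stable, there is an invariant manifold $x=\Pi(\omega)$ such that $x(t)-\Pi(\omega(t))\to0$ for small initial conditions [16, Sec 8.1], [17]. The moment is $W(\omega):=h(\Pi(\omega),\ell(\omega))$. From the dynamical hypotheses of [1] we retain only the following consequence.

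**Assumption 1.** *The transient $\tau(t):=y(t)-W(\omega(t))$ tends to zero as $t\to\infty$.*

## III. Problem Statement

The output is measured at deterministic instants $\bar t_1<\bar t_2<\cdots$ tending to infinity, which gives $\bar z_i=y(\bar t_i)+\bar e_i$. Let $q(\omega)$ be either $\omega$ or $(\omega,\ell(\omega))$, and put $\bar q_i:=q(\omega(\bar t_i))$ and $\bar\tau_i:=\tau(\bar t_i)$. The next two assumptions are those of [1, Th 2].

**Assumption 2.** *The constant $\zeta^2:=\sup_{a\in q(\Omega)}\operatorname{Tr}k(a,a)$ is finite, and $W=\mu^\star\circ q$ for some $\mu^\star\in\mathcal H$.*

**Assumption 3.** *The noise satisfies $\mathbb E[\bar e_i]=0$, $\mathbb E[|\bar e_i|^2]\le\Sigma^2$, and $\mathbb E[\bar e_i^\top\bar e_j]=0$ for $i\ne j$.*

Define the bounded operators $\iota:\mathcal H\to\mathcal L_2$ and $S:\mathcal H\to Y^n$ by

$$\iota v:=v\circ q,\qquad Sv:=(v(\bar q_1),\dots,v(\bar q_n)).$$

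By (1), $S^*b=n^{-1}\sum_i k_{\bar q_i}b_i$. The first $n$ measurements form the vector $\bar z=S\mu^\star+\bar\tau+\bar e$.

For $\rho_n>0$, the estimator $\hat\mu_n$ is the unique minimizer over $\mathcal H$ of $|S\mu-\bar z|_{Y^n}^2+\rho_n|\mu|_{\mathcal H}^2$. The gradient vanishes there, that is,

$$S^*(S\hat\mu_n-\bar z)+\rho_n\hat\mu_n=0. \tag{2}$$

The reduced-order model has moment $\overline W_n:=\iota\hat\mu_n$. In the terminology of [1], it achieves *$\varrho$-weak moment matching* if $|W-\overline W_n|_{\mathcal L_2}^2\le\varrho$, and *moment matching almost everywhere* if this holds with $\varrho=0$. To bound this error, the samples must carry information about the $\mathcal L_2$ norm.

**Assumption 4.** *For all sufficiently large $n$,*

$$\forall v\in\mathcal H,\qquad |\iota v|_{\mathcal L_2}^2\le|Sv|_{Y^n}^2+\rho_n|v|_{\mathcal H}^2. \tag{3}$$

Let $\delta_n$ be the operator norm of $\iota^*\iota-S^*S$. Then (3) holds whenever $\delta_n\le\rho_n$. The estimate [1, (26)] asserts that

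$$\delta_n\le\zeta^2/n, \tag{4}$$

so it implies Assumption 4 as soon as $n\rho_n\to\infty$.

*Remark 1.* On three further points we follow the proofs in [1] rather than the printed statements.

1. Our cost is [1, (24)], which is the one analyzed there. The cost [1, (15)] lacks the factor $1/n$.
2. The sampling instants are distinct, as [1, (34)] requires.
3. Condition [1, (19)] is printed as $\limsup\rho_n=\bar\rho>0$, which allows $\rho_n=0$ infinitely often. It is described there as convergence to $\bar\rho$, and the step from (39) to (40) in [1] needs $n\rho_n\to\infty$. We keep the upper limit and state the lower bounds on $\rho_n$ explicitly. They are automatic if $\rho_n\to\bar\rho>0$.

## IV. Analysis of the Kernel-Based Moment

We state the three results first and prove them in Section IV-A.

**Theorem 1** (Matching in Expectation)**.** *Under Assumptions 1–3, for every $n$ at which (3) holds,*

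$$\mathbb E\big[|W-\overline W_n|_{\mathcal L_2}^2\big]\le\rho_n|\mu^\star|_{\mathcal H}^2+|\bar\tau|_{Y^n}^2+\frac{d_{\mathrm y}\zeta^2\Sigma^2}{n\rho_n}. \tag{5}$$

*If also Assumption 4 holds and $n\rho_n\to\infty$, we have the following.*

**E1.** *If $\limsup\rho_n=\bar\rho<\infty$, then $\limsup\mathbb E\big[|W-\overline W_n|_{\mathcal L_2}^2\big]\le\bar\rho|\mu^\star|_{\mathcal H}^2$.*

**E2.** *If $\rho_n\to0$, then $\mathbb E\big[|W-\overline W_n|_{\mathcal L_2}^2\big]\to0$.*

These are the claims R21 and R22 of [1]. The three terms in (5) account for the bias, the transient, and the noise. A logarithmic margin on $\rho_n$ makes the convergence almost sure.

**Theorem 2** (Matching Almost Surely)**.** *Under Assumptions 1–4, let $\log^4n=O(n\rho_n)$.*

**A1.** *If $\limsup\rho_n=\bar\rho<\infty$, then $\limsup|W-\overline W_n|_{\mathcal L_2}^2\le\bar\rho|\mu^\star|_{\mathcal H}^2$ almost surely.*

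**A2.** *If $\rho_n\to0$, then $|W-\overline W_n|_{\mathcal L_2}^2\to0$ almost surely.*

These are the claims R31 and R32 of [1]. There, all moments of the noise are constrained, and R32 requires the stronger condition $\sqrt n\log(2n)=o(n\rho_n)$. The last result does not involve Assumption 4.

**Theorem 3** (Matching with Probabilistic Bounds)**.** *Under Assumptions 2 and 3, let the $\bar e_i$ be independent, with $\mathbb E[|\bar e_i|^m]\le\frac{m!}{2}\Sigma^2\Psi^{m-2}$ for some $\Psi\ge0$ and all integers $m\ge2$. Let $\mu^\star=\iota^*\tilde\mu^\star$ with $\tilde\mu^\star\in\mathcal L_2$, and let $\rho_n>\delta_n$. For $\varepsilon\in(0,1]$, define $\widetilde T_n:=(\sum_{i=1}^n|\bar\tau_i|)^2$ and*

$$\vartheta:=2\rho_n|\tilde\mu^\star|_{\mathcal L_2}+\frac{\zeta}{\sqrt{\rho_n-\delta_n}}\left(\frac{\widetilde T_n^{1/2}}{n}+2\Big(\frac\Psi n+\frac\Sigma{\sqrt n}\Big)\log\frac2\varepsilon\right).$$

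*Then $|W-\overline W_n|_{\mathcal L_2}\le\vartheta/2$ with probability at least $1-\varepsilon$.*

The statement [1, Th 4] differs in three ways. It has $T_n:=|\sum_i\bar\tau_i|^2$ in place of $\widetilde T_n$, it does not require independence, and it bounds the squared norm by $\vartheta$. Theorem 3 gives the squared form when $\vartheta\le4$. Section V-C shows that each of the three changes is needed.

### A. Proofs of the Main Results

For a finite index set $I$, let $M_I:=\sum_{i\in I}k_{\bar q_i}\bar e_i$, and write $M_n:=M_{\{1,\dots,n\}}=nS^*\bar e$.

*1) Instrumental results:* The first lemma is deterministic, and the second is a variance computation.

**Lemma 1.** *If Assumption 2 and (3) hold, then*

$$|W-\overline W_n|_{\mathcal L_2}^2\le|\bar\tau|_{Y^n}^2+\rho_n^{-1}|S^*\bar e-\rho_n\mu^\star|_{\mathcal H}^2. \tag{6}$$

*Proof.* Let $g:=\hat\mu_n-\mu^\star$. The inner product of (2) with $g$ gives

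$$\mathcal E:=|Sg|_{Y^n}^2+\rho_n|g|_{\mathcal H}^2=\langle\bar\tau,Sg\rangle_{Y^n}+\langle S^*\bar e-\rho_n\mu^\star,g\rangle_{\mathcal H}. \tag{7}$$

The right-hand side is the inner product, in $Y^n\times\mathcal H$, of $\big(\bar\tau,\rho_n^{-1/2}(S^*\bar e-\rho_n\mu^\star)\big)$ with $(Sg,\rho_n^{1/2}g)$. The latter vector has norm $\sqrt{\mathcal E}$. By the Cauchy–Schwarz inequality, $\mathcal E$ is at most the right-hand side of (6). By (3), $|\iota g|_{\mathcal L_2}^2\le\mathcal E$. □

**Lemma 2.** *Under Assumptions 2 and 3, $\mathbb E[|M_I|_{\mathcal H}^2]\le d_{\mathrm y}\zeta^2\Sigma^2\operatorname{card}(I)$.*

*Proof.* Let $(\mathbf u_\alpha)$ be the standard basis of $Y$, and set $Z_{\alpha\beta}:=\sum_{i\in I}(\mathbf u_\beta^\top\bar e_i)\,k_{\bar q_i}\mathbf u_\alpha$. Then $M_I=\sum_\alpha Z_{\alpha\alpha}$, so by (1)

$$|M_I|_{\mathcal H}^2\le d_{\mathrm y}\sum_{\alpha,\beta}|Z_{\alpha\beta}|_{\mathcal H}^2=d_{\mathrm y}\sum_{i,j\in I}\bar e_i^\top\bar e_j\operatorname{Tr}k(\bar q_i,\bar q_j).$$

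The terms with $i\ne j$ have mean zero, and each remaining term has mean at most $\zeta^2\Sigma^2$. □

*2) Proof of Theorem 1:* Take expectations in (6). Since $\mathbb E[S^*\bar e]=0$, the last term contributes $\rho_n|\mu^\star|_{\mathcal H}^2+\mathbb E[|M_n|_{\mathcal H}^2]/(n^2\rho_n)$, and Lemma 2 gives (5). The quantity $|\bar\tau|_{Y^n}^2$ is the Cesàro mean of a sequence tending to zero, so it tends to zero. Claims E1 and E2 follow. □

*3) Proof of Theorem 2:* For each $l=0,\dots,m-1$, partition $\{1,\dots,2^m\}$ into consecutive blocks of length $2^l$. Let $V_m$ be the sum of $|M_I|_{\mathcal H}^2$ over all blocks $I$ of these $m$ partitions.

Lemma 2 gives $\mathbb E[V_m]=O(m2^m)$. Hence $\sum_mV_m/(m^32^m)$ has finite mean, and $V_m=o(m^32^m)$ almost surely. If $2^{m-1}\le n<2^m$, the binary expansion of $n$ splits $\{1,\dots,n\}$ into at most $m$ of the blocks. Therefore, almost surely,

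$$|M_n|_{\mathcal H}^2\le mV_m=o(n\log^4n)=o(n^2\rho_n).$$

By (6) and the triangle inequality, almost surely,

$$|W-\overline W_n|_{\mathcal L_2}^2\le|\bar\tau|_{Y^n}^2+\big(\sqrt{\rho_n}\,|\mu^\star|_{\mathcal H}+o(1)\big)^2.$$

Since $|\bar\tau|_{Y^n}\to0$, claims A1 and A2 follow. □

*4) Proof of Theorem 3:* Put $a:=\rho_n|\tilde\mu^\star|_{\mathcal L_2}$ and $b:=|S^*(\bar\tau+\bar e)|_{\mathcal H}/\sqrt{\rho_n-\delta_n}$. By (7) and the definition of $\delta_n$,

$$|\iota g|_{\mathcal L_2}^2\le a|\iota g|_{\mathcal L_2}+b\sqrt{\rho_n-\delta_n}\,|g|_{\mathcal H}-(\rho_n-\delta_n)|g|_{\mathcal H}^2\le a|\iota g|_{\mathcal L_2}+b^2/4.$$

Thus $|\iota g|_{\mathcal L_2}\le a+b/2$. Since $|k_{\bar q_i}y|_{\mathcal H}\le\zeta|y|$, we have $|S^*\bar\tau|_{\mathcal H}\le\zeta\widetilde T_n^{1/2}/n$. With $B:=\Psi+\Sigma\sqrt n$, it remains to show that

$$\mathbb P\big(|M_n|_{\mathcal H}>2\zeta B\log(2/\varepsilon)\big)\le\varepsilon. \tag{8}$$

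We follow [14, Sec 3] and assume $\zeta\Sigma>0$, as otherwise $M_n=0$ almost surely. On the finite-dimensional range of $S^*$, let $\phi(v):=\cosh|v|_{\mathcal H}$. The eigenvalues of its Hessian are $\cosh|v|_{\mathcal H}$ and $\sinh|v|_{\mathcal H}/|v|_{\mathcal H}$, both at most $\phi(v)$. Also, $\phi(v+tw)\le\phi(v)\exp(t|w|_{\mathcal H})$ for $t\ge0$. Taylor's formula therefore gives

$$\phi(v+w)\le\langle\nabla\phi(v),w\rangle_{\mathcal H}+\phi(v)\big(\exp|w|_{\mathcal H}-|w|_{\mathcal H}\big).$$

The vectors $w_i:=k_{\bar q_i}\bar e_i/(\zeta B)$ are independent and centered, and

$$\mathbb E\big[\exp|w_i|_{\mathcal H}-|w_i|_{\mathcal H}\big]\le1+\sum_{m\ge2}\frac{\Sigma^2\Psi^{m-2}}{2B^m}=1+\frac{\Sigma^2}{2B(B-\Psi)}\le1+\frac1{2n}.$$

Adding them one at a time yields $\mathbb E[\phi(M_n/(\zeta B))]\le(1+\frac1{2n})^n<2$. By Markov's inequality, the probability in (8) is at most $2/\cosh(2\log(2/\varepsilon))\le\varepsilon^2\le\varepsilon$. □

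*Remark 2.* Condition (3) is exactly what Lemma 1 needs. For $\mu^\star=v$, $\bar\tau=-Sv$, and $\bar e=0$, the estimator vanishes and (6) reduces to (3). Moreover, (3) enters only in the last step of that lemma, and $|Sg|_{Y^n}^2\le\mathcal E$ always holds. Theorems 1 and 2 are thus valid without Assumption 4 for the mean squared error at the sampled points.

## V. Examples and Counterexamples

Consider the system and generator

$$\dot x_1=-x_1+u,\qquad\dot x_2=-2x_2+u,\qquad y=x_1+x_2,$$

$$\dot\omega_1=\omega_2,\qquad\dot\omega_2=-\omega_1,\qquad u=\omega_1.$$

Let $\Omega$ be the closed disc of small radius $R$ about the origin, and let $\omega(0)=(r,0)$ with $0<r\le R$. The system is minimal and exponentially stable, and the generator is observable and neutrally stable, as [1] requires. Substitution shows that

$$\Pi(\omega)=\Big(\frac{\omega_1-\omega_2}2,\frac{2\omega_1-\omega_2}5\Big),\qquad W(\omega)=\frac{9\omega_1-7\omega_2}{10}.$$

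We take $q(\omega)=\omega$, so all samples lie on the circle $|\omega|=r$.

### A. A Sampling Hypothesis Is Needed

**Proposition 1.** *Let $\nu$ be the Lebesgue measure and $k(a,b):=a^\top b\,(1+|a|^2|b|^2)$. Then Assumption 2 holds, but $\inf_n\delta_n>0$. Moreover, there is $D>0$ such that $|W-\overline W_n|_{\mathcal L_2}^2\ge D$ for all $n$, all $\rho_n>0$, all sampling instants, and all noise values.*

*Proof.* The functions $\omega_1,\omega_2,|\omega|^2\omega_1,|\omega|^2\omega_2$ form an orthonormal basis of $\mathcal H$, so Assumption 2 holds. The function $v:=(|\omega|^2-r^2)\omega_1$ has $Sv=0$, whence $\delta_n\ge|\iota v|_{\mathcal L_2}^2/|v|_{\mathcal H}^2>0$ for all $n$.

By (2), $\hat\mu_n$ lies in the range of $S^*$. Hence $\overline W_n(\omega)=(1+r^2|\omega|^2)\,c^\top\omega$ for some $c\in\mathbb R^2$. Such functions form a fixed two-dimensional subspace of $\mathcal L_2$ that does not contain $W$. Take $D$ to be its squared distance from $W$. □

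This refutes (4) and the claims R22 and R32 of [1]. A constant $\rho_n<D/|W|_{\mathcal H}^2$ refutes R21 and R31. Since $\rho_n$ is arbitrary, the normalization of the cost plays no role.

### B. Cases in Which Assumption 4 Holds

*1) Lebesgue measure:* Let $k(a,b)=a^\top b$, $r^2=\pi R^4/2$, and $\bar t_i=(i-1)\pi/2$. Identifying $\mathcal H$ with $\mathbb R^2$, we have

$$\iota^*\iota=\frac{r^2}2\mathbf I_2,\qquad S^*S=\frac{r^2}n\operatorname{diag}\big(\lceil n/2\rceil,\lfloor n/2\rfloor\big).$$

Thus $\delta_n\le r^2/(2n)$, with $\delta_n=0$ for even $n$.

*2) Uniform measure on the orbit:* Let $k$ be any smooth scalar kernel, $\nu$ the normalized arc length on $|\omega|=r$, and $\bar t_i=2\pi\sqrt2\,i$. The unit ball of $\mathcal H$ is bounded in $C^3$ on compact sets [18, Cor 4.36]. On this ball, the $l$-th Fourier coefficient of $t\mapsto v(\omega(t))^2$ is therefore uniformly $O(|l|^{-3})$.

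For $l\ne0$, the sum of the $l$-th harmonic over $\bar t_1,\dots,\bar t_n$ has modulus at most $1/|\sin(\pi l\sqrt2)|=O(|l|)$, because $\operatorname{dist}(l\sqrt2,\mathbb Z)\ge1/(4|l|)$. Summing over $l\ne0$ gives $\delta_n=O(1/n)$.

In both cases, Assumption 4 follows from $n\rho_n\to\infty$.

### C. The Corrections in Theorem 3 Are Needed

Take the first case of Section V-B with $n$ even, so that $\delta_n=0$ and $\tilde\mu^\star=2W/r^2$ is admissible. The function $v:=(\omega_1+\omega_2)/r$ has $|\iota v|_{\mathcal L_2}=1$ and $Sv=(1,-1,-1,1,\dots)$. If $\bar\tau+\bar e=cSv$ with $c\in\mathbb R$, then (2) gives

$$\overline W_n-W=\frac{cr^2v-2\rho_nW}{r^2+2\rho_n}. \tag{9}$$

The $\mathcal L_2$ norm of (9) tends to $|c|$ as $\rho_n\to0$.

*1) The transient:* Let $n=2$ and $\Sigma=\Psi=0$. The transient is an arbitrary small combination of $\exp(-t)$ and $\exp(-2t)$, so we can choose $x(0)$ with $\bar\tau=(c,-c)$ and $c\ne0$. Then $T_2=0$, and the bound of [1, Th 4] tends to zero with $\rho_2$. The error (9) does not.

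*2) Independence:* Let $\bar\tau=0$, and let $H$ be a Hadamard matrix of order $n=2^m$ whose first row consists of ones. Put $\bar e_i:=\chi H_{Ji}v(\bar q_i)$, where the row $J$ and the sign $\chi$ are independent and uniform. This noise is centered and uncorrelated, and it meets the moment condition with $\Sigma=\Psi=1$. With probability $1/n$, it equals $\pm Sv$. For $\rho_n=n^{-1/2}$ and $\varepsilon=1/(2n)$, we have $\vartheta\to0$, while the norm of the error tends to one on an event of probability $2\varepsilon$.

*3) The square:* Let $\bar\tau=\bar e=0$ and $\Sigma=\Psi=0$, and multiply the output by $\lambda>0$. Then $\vartheta$ is proportional to $\lambda$, whereas the squared error is a positive multiple of $\lambda^2$ by (9). It exceeds $\vartheta$ for large $\lambda$.

## VI. Conclusions and Future Perspectives

The asymptotic guarantees of kernel-based moment matching reduce to the pathwise inequality (6) and a variance computation. They require a hypothesis on the samples, because one trajectory of the generator need not determine the moment on all of $\Omega$. A natural next question is which nonlinear generators, kernels, and sampling schemes satisfy (3), in particular when several trajectories are available.
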